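# A Short Proof of the Index Theorem with Endogenous Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fershtman and Pavan (2020) study a decision maker (DM) who, in each period, either explores a known alternative or searches for new ones. Their main theorem says that an index policy is optimal, gives a formula for its payoff, and characterizes the index of search recursively. I derive all three parts from a single one-period inequality, which holds for any assignment of scores to the DM's options. A monotone iteration removes the inequality's error term, and the resulting scores are the indices. States and search technologies are arbitrary. Payoffs may be unbounded, provided expected payoffs are well defined, the value is finite, and the usual transversality condition holds. An example shows that the theorem fails without the last condition. With bounded payoffs, the indices are also the unique bounded fixed point of a contraction.

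## 1 Introduction

A recruiter can interview a candidate on her list again, or she can look for more candidates. The value of looking depends on how she will divide her time among the people she finds, and on when she will look again. Evaluating search therefore means solving a problem of the same kind as the one she started with.

This circularity is the main obstacle in proving Theorem 1 of Fershtman and Pavan (2020, hereafter FP). The index of an ordinary alternative is defined by a stopping problem, but the index of search is defined by an entire bandit problem. One can break the circle by induction when there are finitely many states or finitely many stages of exploration. FP's model has neither restriction.

This paper postpones the indices to the end of the argument. Give every option an arbitrary *score*, and write down FP's payoff formula with scores in place of indices. A short calculation compares the formula before and after one period, with an error term that depends only on the option selected. Raising the scores until the error vanishes yields an upper bound on every policy, which is attained by always selecting the highest score. Applied to a single option, the same bound shows that its score is its index.

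The proof consists of two short lemmas and uses no result from bandit theory, optimal stopping, or dynamic programming. It covers bounded payoffs and, more generally, problems with well-defined payoffs, a finite value, and transversality. The last two conditions make precise the regularity assumption in FP, which is too weak if read literally.

Section 2 illustrates the idea. Section 3 contains the model, the theorem, and its complete proof. Section 4 examines the assumptions, and Section 5 concludes. The Appendix proves two side results.

### 1.1 Relation to the literature

The index theorem originates with Gittins and Jones (1974). Whittle (1981), Weiss (1988), and Keller and Oldale (2003) extend it to arms that arrive or branch. The theorem proved here is FP's. They first characterize the index of search, then compute the index policy's payoff along a decreasing sequence of index levels. They verify the Bellman equation by adding a retirement option, differentiating in its reward, and integrating by parts. Below, the characterization and the payoff formula are consequences of the verification, and the verification is one inequality.

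The best-known short proofs are those of Weber (1992) and Tsitsiklis (1994), both of whom also discuss branching. Tsitsiklis eliminates states one at a time, which requires finitely many of them, whereas FP's search state records an unbounded history. Weber's argument builds on the solution of the problem that defines an arm's index. For search, that solution is part (iii) of the theorem. The present proof does not need it as an input.

Several ingredients are borrowed. Verifying an integral formula for the value, in the presence of a retirement reward, is Whittle's (1980) method. The inequality in Section 2 is a one-period form of the capped-value argument of Kleinberg, Waggoner, and Weyl (2016). Scully and Terenin (2025) use such values in a dynamic programming proof for a fixed set of Markov chains. Iterating a monotone operator from below is a standard device.

The closest recent work is Zhang (2026), who builds on Bowers and Waggoner (2024). For undiscounted search on a known finite tree, Zhang defines indices backward from the leaves and proves optimality with three lemmas in the spirit of Weber. My fixed-point equation is the discounted counterpart of that recursion, on a random tree with no leaves. What I add is an inequality for *arbitrary* scores. It serves both to solve the equation and to prove the theorem. I do not know of an earlier proof along these lines.

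## 2 Pandora's problem, one box at a time

This section is motivation only. In the undiscounted problem of Weitzman (1979), a box with cost $\lambda>0$ and prize $Y$ has a reservation price $z$ solving $\mathbb E(Y-z)^+=\lambda$. Value the box at $\min\{Y,z\}$ while it is closed and at $Y$ once it is open. For every number $w$,

$$
\max\{Y,w\}-(Y-z)^+\le \max\{\min\{Y,z\},w\},\qquad\text{with equality if } w\le z. \tag{1}
$$

Let $w$ be the best value among the other boxes and the outside option, and take expectations. Opening a box raises the expected best value by at most its cost. It does so by exactly its cost when Weitzman's rule prescribes opening that box.

Lemma 1 below is the analogue of (1) with discounting and search. It also keeps track of the error made when $z$ is not the correct reservation price.

## 3 Exploration and search with arbitrary states

### 3.1 General framework

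I use FP's model, in notation that treats exploration and search alike. An *option* is either an alternative or the search technology. It is described by its state $\omega$, an element of a measurable space $\Omega=\Omega^P\cup\Omega^S$.

In each period $t=0,1,\dots$, the DM selects one available option. Selecting $\omega$ yields an integrable payoff $U_t$ with mean $r(\omega)$ and replaces the option with a finite list $F_\omega$ of *successors*. Conditional on the past, $(U_t,F_\omega)$ is drawn from a measurable kernel $H_\omega$. The other options do not change.

For an alternative, $F_\omega$ is the same alternative in its new state. For search, $U_t$ is minus the search cost, and $F_\omega$ consists of the search technology in its new state and the alternatives just found. The *outside option* is an alternative that always pays zero.

A *state of the problem*, $S$, lists the search technology, the outside option, and finitely many other alternatives. A *menu* $F$ is any sublist of such a state. Starting from $F$, a *rule* $\pi$ selects in each period an option from the current menu $F_t$, as a measurable function of the history. A *plan* is a rule together with a stopping time $\tau\in\{0,1,\dots,\infty\}$. A *policy* $\chi$ is a rule that starts from a full state.

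The discount factor is $\delta\in(0,1)$, with $\delta^\infty=0$. The value is

$$
V^*(S)=(1-\delta)\sup_\chi\sum_{t\ge0}\delta^t\,\mathbb E^\chi[U_t\mid S].
$$

**Assumption 1.** For every initial state $S$:

(a) under every policy, each $U_t$ is integrable and the series above converges, and $V^*(S)<\infty$;

(b) under every policy, $\delta^n\,\mathbb E[V^*(S_n)]\to0$ as $n\to\infty$.

Bounded payoffs satisfy both parts. Lemma 2, which uses only (a), shows that $V^*$ is measurable. Expected infinite sums are understood as limits of expected finite sums. These limits exist for plans too, because a plan becomes a policy if the DM takes the outside option from $\tau$ on.

### 3.2 Optimal policy

The *index* of an option is

$$
I(\omega)=\sup_{\pi,\ \tau\ge1}\ \frac{\mathbb E\sum_{t<\tau}\delta^tU_t}{\mathbb E\sum_{t<\tau}\delta^t}, \tag{2}
$$

where the plans start from the menu $\{\omega\}$. This is FP's index (6) for an alternative and their index (7) for search.

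An *index rule* always selects an available option with the highest index. Let $\chi^*$ be an index rule starting from the state $S_0$. Ties may be broken in any way, including FP's way, in favor of search. Let $\kappa(v)$ be the first period $t\ge0$ in which, under $\chi^*$, no available index exceeds $v$, with $\kappa(v)=\infty$ if there is none.

**Theorem 1** (Fershtman and Pavan). *Suppose Assumption 1 holds.*

*(i) The policy $\chi^*$ is optimal.*

*(ii) Its expected per-period payoff is*

$$
\int_0^\infty\Big(1-\mathbb E\big[\delta^{\kappa(v)}\mid S_0\big]\Big)\,dv. \tag{3}
$$

*(iii) For every $\omega\in\Omega$, and in particular for every state of the search technology,*

$$
I(\omega)=\frac{\mathbb E\sum_{t<\tau^*}\delta^tU_t}{\mathbb E\sum_{t<\tau^*}\delta^t}. \tag{4}
$$

*Here the DM follows an index rule from $\{\omega\}$, and $\tau^*$ is the first $t\ge1$ at which all indices in $F_t$ are below $I(\omega)$. "Below" may be read weakly or strictly.*

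**Proof of Theorem 1.** Step 1 proves an inequality for arbitrary scores. Step 2 removes its error term. Step 3 reads off the three conclusions.

**Step 1.** A *score* is a measurable function $J:\Omega\to\mathbb R$. Given a menu $F$, draw in advance the outcome of selecting each of its options, then each of their successors, and so on, independently given their states. This produces a forest with roots $F$. Revealing each node's outcome when it is selected reproduces the model.

Let $N_J(u|F)$ be the number of nodes, possibly infinite, such that the node and all its ancestors have scores strictly above $u$. Define

$$
G_J(F,v)=\int_v^\infty\Big(1-\mathbb E\,\delta^{N_J(u|F)}\Big)\,du\ \in[0,\infty], \tag{5}
$$

$$
TJ(\omega)=(1-\delta)\,r(\omega)+\delta\Big(J(\omega)+\mathbb E\,G_J\big(F_\omega,J(\omega)\big)\Big). \tag{6}
$$

Both are measurable, since $N_J$ is a countable sum of indicators and $H$ is a kernel. Two facts are immediate from (5).

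- **(G1)** $G_J(F,v)=0$ if no score in $F$ exceeds $v$, and $G_J(\{\omega\},v)\ge(1-\delta)(J(\omega)-v)$.
- **(G2)** $G_J$ is nondecreasing in $J$, and $G_J(F,w)\le G_J(F,v)\le G_J(F,w)+w-v$ for $v\le w$.

By (G2), $v+G_J(F,v)$ is nondecreasing in both $v$ and $J$. Hence $T$ is monotone.

**Lemma 1.** *Let $J$ be a score, let $v\in\mathbb R$, and let $F'$ be the menu that results from selecting $\omega$ in $F$. Then*

$$
(1-\delta)\big(r(\omega)-v\big)+\delta\,\mathbb E\,G_J(F',v)\ \le\ G_J(F,v)+TJ(\omega)-J(\omega). \tag{7}
$$

*Equality holds if $J(\omega)$ is the highest score in $F$ and $J(\omega)\ge v$.*

**Proof of Lemma 1.** Write $j=J(\omega)$, $a=N_J(u|F_\omega)$, and $b=N_J(u|F\setminus\omega)$. Then $N_J(u|F')=a+b$. Moreover, $N_J(u|F)$ equals $1+a+b$ if $u<j$, and equals $b$ if $u\ge j$. Therefore

$$
\begin{aligned}
\delta(1-\delta^{a+b})+(1-\delta)&=1-\delta^{N_J(u|F)} &&\text{if } u<j,\\
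\delta(1-\delta^{a+b})&\le 1-\delta^{N_J(u|F)}+\delta(1-\delta^{a}) &&\text{if } u\ge j,
\end{aligned}
$$

where the slack in the second line is $(1-\delta^{b})(1-\delta^{a+1})$. Take expectations and integrate over $u\ge v$:

$$
\delta\,\mathbb E\,G_J(F',v)+(1-\delta)(j-v)^+\le G_J(F,v)+\delta\,\mathbb E\,G_J\big(F_\omega,\max\{j,v\}\big).
$$

Replacing $(j-v)^+$ by $j-v$, and $\max\{j,v\}$ by $j$, preserves the inequality. Adding $(1-\delta)(r(\omega)-j)$ to both sides then gives (7). If $j\ge v$, the replacements change nothing. If $j$ is also the highest score in $F$, then $b=0$ for all $u\ge j$, so there is no slack. $\square$

Now sum over periods. For a plan starting from $F$, put

$$
P_n=(1-\delta)\,\mathbb E\sum_{t<\tau\wedge n}\delta^t(U_t-v),\qquad
R_n=\mathbb E\big[\delta^{\tau\wedge n}\,G_J(F_{\tau\wedge n},v)\big]\ge0 .
$$

Call the plan *greedy* if it has two properties. Before $\tau$, it always selects an option whose score is highest and at least $v$. At $\tau$, if $\tau<\infty$, no available score exceeds $v$. Selecting a highest score until none exceeds $v$ is one such plan. By (G1), only the event $\{\tau>n\}$ contributes to the $R_n$ of a greedy plan.

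We have $P_0+R_0=G_J(F,v)$. Applying Lemma 1 in period $n$, conditional on each history with $\tau>n$, gives by induction

$$
P_n+R_n\le G_J(F,v)\quad\text{for every plan, if } TJ\le J; \tag{8}
$$

$$
P_n+R_n\ge G_J(F,v)\quad\text{for every greedy plan, if } TJ\ge J. \tag{9}
$$

**Step 2.** Let $\Phi(F,v)$ be the supremum of $\lim_n P_n$ over all plans starting from $F$. It is the value of the menu when each selection carries a fee $v$. Because the outside option turns plans into policies,

$$
\Phi(S,0)=V^*(S),\qquad \Phi(F,v)\le V^*(S)+|v|<\infty\quad\text{if $F$ is a sublist of $S$}. \tag{10}
$$

**Lemma 2.** *The index $I$ is a score, $TI=I$, and $G_I=\Phi$.*

**Proof of Lemma 2.** Let $J_0=\min\{r,0\}$ and $J_{k+1}=\min\{TJ_k,\,k+1\}$. Since $TJ_0\ge(1-\delta)r+\delta J_0\ge J_0$ and $T$ is monotone, induction gives

$$
J_k\le J_{k+1}\le TJ_k .
$$

So (9) applies to $J_k$. As $J_k\le k$, a greedy plan has $R_n\le\delta^n(k-v)^+\to0$. Thus $G_{J_k}\le\Phi$. In particular, (G1) gives $(1-\delta)J_k(\omega)\le\Phi(\{\omega\},0)$, so $J_k$ increases to a finite limit $J$.

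Each node has finitely many ancestors, so $N_{J_k}\uparrow N_J$. By monotone convergence, $G_{J_k}\uparrow G_J$, and hence $G_J\le\Phi$.

By (G2), $G_{J_k}(F_\omega,J_k(\omega))$ differs from $G_{J_k}(F_\omega,J(\omega))$ by at most $J(\omega)-J_k(\omega)$. Monotone convergence therefore also gives $TJ_k\to TJ$, so that $J=TJ$. Now (8) yields $\Phi\le G_J$, and so $G_J=\Phi$.

Finally, by (2) and (G1),

$$
I(\omega)>v\iff\Phi(\{\omega\},v)>0\iff G_J(\{\omega\},v)>0\iff J(\omega)>v .
$$

Hence $J=I$. $\square$

**Step 3.** Take $J=I$. By Lemma 2, (8), and (9), every greedy plan satisfies $P_n+R_n=G_I(F,v)$.

*Part (i).* Let $F=S_0$ and $v=0$. The outside option has index zero, so $\chi^*$ with $\tau=\infty$ is greedy. Since $G_I(S,0)=V^*(S)$ for every state $S$,

$$
V^*(S_0)=(1-\delta)\,\mathbb E^{\chi^*}\sum_{t<n}\delta^tU_t+\delta^n\,\mathbb E^{\chi^*}V^*(S_n). \tag{11}
$$

The last term tends to zero by Assumption 1(b), so $\chi^*$ is optimal.

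*Part (ii).* The payoff of $\chi^*$ is $G_I(S_0,0)$, so it suffices to show that $\kappa(v)=N_I(v|S_0)$. Every node selected before $\kappa(v)$ has index above $v$. So do its ancestors, which were selected earlier. Each such node is therefore counted by $N_I(v|S_0)$.

Conversely, suppose $\kappa(v)<\infty$ and some counted node has not been selected before $\kappa(v)$. The first unselected node on the path from its root is then available and has index above $v$, a contradiction.

*Part (iii).* Let $F=\{\omega\}$ and $v=I(\omega)$, so that $G_I(F,v)=0$. Under either reading of "below," an index rule stopped at $\tau^*$ is greedy. Hence $P_n=-R_n$. Regard this plan as a policy from a state containing $\omega$. By Lemma 2, (10), and Assumption 1(b),

$$
0\le R_n\le\delta^n\big(\mathbb E\,V^*(S_n)+|v|\big)\to0 .
$$

Thus $\mathbb E\sum_{t<\tau^*}\delta^t\big(U_t-I(\omega)\big)=0$, which is (4). $\blacksquare$

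### 3.3 Computing the indices

Unlike definition (2), the operator $T$ involves no maximization over rules or stopping times. With bounded payoffs, it can be iterated from any bounded guess.

**Corollary 1.** *Suppose payoffs are uniformly bounded. Then $T$ is a contraction of modulus $\delta$ on the bounded scores, and $I$ is its unique bounded fixed point. For every bounded score $J$,*

$$
\|T^kJ-I\|_\infty\le\delta^k\,\|J-I\|_\infty .
$$

## 4 Extensions

**Unbounded payoffs.** FP require the discounted tail of each policy's expected payoff to vanish. Their footnote 19 explains that the purpose is to identify the solution of the Bellman equation with the value function. Assumption 1(b) is the usual condition for that purpose. Convergence of each policy's own payoff, which is all that their displayed condition asks, is not enough for the theorem.

**Example 1.** Initially only search and the outside option are available. Search is free, and the $k$-th search finds one alternative that pays $\delta^{-k}(1-1/k)$ whenever it is selected.

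Number the DM's selections of such alternatives $m=0,1,\dots$. If selection $m$ is of alternative $k$, it occurs no earlier than period $k+m$, so its discounted payoff is less than $\delta^m$. Every policy therefore has a convergent payoff series, with per-period value strictly below one. The same count gives Assumption 1(a) from every other state. However, searching $k$ times and then selecting alternative $k$ forever yields $1-1/k$. Thus $V^*(S_0)=1$, and no policy is optimal.

The proof locates the exact boundary, since Assumption 1(b) enters only in Step 3. Under (a) alone, the integral (3) still equals $V^*(S_0)$. By (11), parts (i) and (ii) then hold *if and only if* the limit in (b) holds along $\chi^*$. Likewise, part (iii) holds if and only if its remainder $R_n$ vanishes. Finiteness of $V^*$ is itself necessary for an optimal policy to exist when every policy has a finite payoff.

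**No outside option.** Formula (3) relies on the outside option, but optimality does not.

**Proposition 1.** *Suppose Assumption 1 holds, and let $F$ be a state with the outside option removed. Every index rule from $F$ is optimal among all rules from $F$, even though the DM cannot stop.*

**Branching alternatives.** The proof never uses the fact that an alternative has a single successor, or that there is a single search technology. Under Assumption 1, Theorem 1 therefore holds when every option other than the outside option may have any finite nonempty list of successors. A state is then any finite list containing the outside option.

## 5 Concluding remarks

The index of search is defined by a problem as hard as the DM's own, but that problem need not be solved first. Inequality (7) holds for every score. Its equality case bounds the iteration that constructs the indices, and the inequality itself bounds every competing policy. The three parts of FP's theorem then follow from one identity, applied once to the whole state with a zero fee and once to a single option with a fee equal to its index.

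## A Proofs

**Proof of Corollary 1.** The argument is Blackwell's (1965). If $J$ is bounded, then $0\le G_J(F_\omega,J(\omega))\le2\|J\|_\infty$, so $TJ$ is bounded. For a constant $c$, we have $G_{J+c}(F,v+c)=G_J(F,v)$, and hence $T(J+c)=TJ+\delta c$.

Given bounded scores $J$ and $K$, take $c=\|J-K\|_\infty$. Monotonicity gives $TJ\le T(K+c)=TK+\delta c$, and the same holds with $J$ and $K$ exchanged. Thus $T$ is a contraction. The index is bounded by (2) and is a fixed point by Lemma 2. $\blacksquare$

**Proof of Proposition 1.** Let $W$ be the per-period payoff of any rule from $F$, and let $v\le0$. By Lemma 2, $W\le v+G_I(F,v)$.

Now run an index rule from $F$ forever. Let $S_n$ be its period-$n$ menu with the outside option added, and let $\tau_v$ be the first period in which no available index exceeds $v$. Stopped at $\tau_v$, the rule is greedy. The identity $P_n+R_n=G_I(F,v)$ rearranges to

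$$
v+G_I(F,v)=(1-\delta)\,\mathbb E\sum_{t<\tau_v\wedge n}\delta^tU_t+\mathbb E\Big[\delta^{\tau_v\wedge n}\big(v+G_I(F_{\tau_v\wedge n},v)\big)\Big].
$$

On $\{\tau_v\le n\}$, the expression in the last expectation is $\delta^{\tau_v}v\le0$. On $\{\tau_v>n\}$, (G2), Lemma 2, and (10) give $v+G_I(F_n,v)\le G_I(F_n,0)\le V^*(S_n)$. Since $V^*\ge0$,

$$
W\le(1-\delta)\,\mathbb E\sum_{t<\tau_v\wedge n}\delta^tU_t+\delta^n\,\mathbb E\,V^*(S_n).
$$

Indices are finite, so $\tau_v\wedge n\to n$ as $v\to-\infty$. Take this limit by dominated convergence, and then let $n\to\infty$. By Assumption 1(b), $W$ is at most the per-period payoff of the index rule. $\blacksquare$
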